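# A Cube-Root Threshold for Path Consistency of Generalized Linearized Bregman Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Linearized Bregman Iterations (GLBI) compute a sparse regularization path in a single run. For quadratic losses they select the true model under the Lasso's condition that the irrepresentable constant is below one. For other losses, the consistency theorem of Huang and Yao assumes a bound on a sum taken along the trajectory. We determine when a pointwise bound can replace this assumption. If the $s$ true coefficients occupy $J$ dyadic scales and the condition number is $Q$, an irrepresentable constant below $c(QsJ^2)^{-1/3}$ suffices. For $Q\lesssim(s/J)^2$ this is sharp up to a constant factor. Failure already occurs in a well-specified, well-conditioned logistic regression whose irrepresentable constant is zero at the truth and $O(s^{-1/3})$ along the oracle trajectory. There, with high probability and for arbitrarily large samples, the Lasso is sign consistent while no iterate of GLBI has the true support. The exponent comes from a sharp bound on the $\ell_\infty$ length of the dual path.

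## 1 Introduction

Suppose that data come from a model with an intercept $\alpha^\star$ and a coefficient vector $\beta^\star\in\mathbb R^p$, and that we wish to find the support $S$ of $\beta^\star$, which has $s$ elements. Given a convex loss $\ell$, the usual tool is the Lasso path, formed by the solutions of

$$\min_{\alpha,\beta}\ \ell(\alpha,\beta)+\gamma\|\beta\|_1 \tag{1.1}$$

as $\gamma$ varies. Its success is governed by the *irrepresentable constant* of the Hessian $H$ of $\ell$,

$$\mathrm{irr}(H):=\big\|H_{S^c,S_\alpha}H_{S_\alpha,S_\alpha}^{-1}\big\|_\infty . \tag{1.2}$$

Here $S_\alpha$ is $S$ together with the intercept, and the norm is the largest absolute row sum.

**Example 1** (Sparse linear regression). For the square loss, $H$ is constant. Zhao and Yu (2006) and Wainwright (2009) proved sign consistency of (1.1) when $\mathrm{irr}(H)\le1-\eta$, under eigenvalue and signal strength conditions.

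**Example 2** (Sparse logistic regression). Let $\sigma(t)=1/(1+e^{-t})$. Given a design $x^{(1)},\dots,x^{(n)}$, the labels $y^{(i)}\in\{\pm1\}$ are independent with $\mathbb P(y^{(i)}=1)=\sigma(\alpha^\star+\beta^{\star T}x^{(i)})$, and

$$\ell(\alpha,\beta)=-\frac1n\sum_{i=1}^n\log\sigma\big(y^{(i)}(\alpha+\beta^Tx^{(i)})\big).$$

The Hessian now varies with the parameter. Even so, Ravikumar et al. (2010) need irrepresentability only at the true parameter. Lee et al. (2015) showed the same for general regularized M-estimators.

Huang and Yao (2018) proposed to replace (1.1) by the *Generalized Linearized Bregman Iterations* (GLBI)

$$\begin{aligned}\alpha_{k+1}&=\alpha_k-\kappa\delta\,\nabla_\alpha\ell(\alpha_k,\beta_k),\\ z_{k+1}&=z_k-\delta\,\nabla_\beta\ell(\alpha_k,\beta_k),\\ \beta_{k+1}&=\kappa\,\mathcal S(z_{k+1}),\end{aligned}\tag{1.3}$$

where $z_0=\beta_0=0$, $\alpha_0=\arg\min_\alpha\ell(\alpha,0)$, and $\mathcal S(z)=\mathrm{sign}(z)(|z|-1)_+$ entrywise. In Example 1 this is the iteration of Yin et al. (2008), and Osher et al. (2016) proved its path consistency under the Lasso's irrepresentable condition.

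The general theorem of Huang and Yao assumes something different, namely a bound on a sum along the trajectory. They verify this bound for Example 1, and for Example 2 with Gaussian covariates. In both cases the population version of the matrix in (1.2) is constant along the trajectory.

***How small must the irrepresentable constant be when this matrix varies?***

Smaller than one is far from enough. The Lasso tests a null variable against the current gradient, whereas GLBI accumulates all past gradients. Up to noise, each increment of $z_{S^c}$ is a matrix of the form (1.2) times the increment of the dual vector on $S_\alpha$. If the matrix is constant, the increments telescope, and it only matters that $z_S$ stays near the unit cube. If the matrix varies, the *length* of the dual path in the $\ell_\infty$ norm matters.

For coefficients of comparable size, we show that this length is of order $s^{1/3}$ in the worst case. A rough calculation explains the exponent. Let $s$ coefficients of size one enter in $m$ batches during one unit of time. A batch changes the gradient by about $\sqrt{s/m}$, and this change can be concentrated on one coordinate for a time $1/m$. That dual coordinate moves by $\min(1,\sqrt{s/m^3})$. The total length $\min(m,\sqrt{s/m})$ is largest at $m=s^{1/3}$. Section 2 states the resulting threshold, and Section 3 gives the examples that attain it.

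Note that the consistency theory of Split LBI (Huang et al., 2020) concerns the square loss. So does the comparison of diagonal linear networks with the Lasso path by Berthier (2025); these networks follow the limit dynamics of (1.3) (Pesme and Flammarion, 2023; Berthier and Pillaud-Vivien, 2026). Euclidean lengths of gradient trajectories were studied by Manselli and Pucci (1991), Bolte et al. (2010) and Gupta et al. (2021). From that literature we borrow the idea of comparing a trajectory with its own points. A Euclidean length bound cannot give our result, since $z_S$ must travel at least $\sqrt s$ in that norm.

## 2 Limits of Path Consistency of GLBI

Write $\theta=(\alpha,\beta)$; the intercept may be absent. The *oracle subspace* is $\{\theta:\beta_{S^c}=0\}$, and the *oracle estimator* $\theta^o$ minimizes $\ell$ on it. The *oracle dynamics* $(\theta_k',z_k')$ is (1.3) with $z_{S^c}$ held at zero. Its dual path, and the length of that path, are

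$$\zeta_k:=(\alpha_k'/\kappa,\ z_{k,S}'),\qquad V:=\sum_{k\ge0}\|\zeta_{k+1}-\zeta_k\|_\infty .$$

For a vector $\beta$ and $r\in\mathbb Z$, let $s_r$ be the number of entries with $2^r\le|\beta_j|<2^{r+1}$, and put

$$N(\beta):=\sum_r s_r^{1/3}.$$

We say that $\beta$ *occupies $J$ scales* if $J$ of the $s_r$ are nonzero. If $\beta$ has $s$ nonzero entries, then $s^{1/3}\le N(\beta)\le(sJ^2)^{1/3}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Basic Assumptions

As in Huang and Yao (2018), let

$$\bar H_k:=\int_0^1\nabla^2\ell\big(\theta^\star+t(\theta_k'-\theta^\star)\big)\,dt,\qquad \overline{\mathrm{irr}}_k:=(\bar H_k)_{S^c,S_\alpha}(\bar H_k)_{S_\alpha,S_\alpha}^{-1}.$$

The *pointwise irrepresentable constant* is $\mu:=\sup_k\|\overline{\mathrm{irr}}_k\|_\infty$.

**Assumption 1** (Restricted Strong Convexity). On the oracle subspace, $0\preceq\nabla^2_{S_\alpha,S_\alpha}\ell\preceq\Lambda I$. On the segments joining $\theta^o$ to $\theta^\star$ and to each $\theta_k'$, also $\nabla^2_{S_\alpha,S_\alpha}\ell\succeq\lambda I$, where $\lambda>0$.

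**Assumption 2** (Irrepresentable Condition of Huang and Yao). For some $\eta\in(0,1]$ and $C_{\rm irr}>0$, we have $\mu\le C_{\rm irr}$ and

$$\sup_{K\ge1}\Big\|\sum_{k<K}\overline{\mathrm{irr}}_k\,(\zeta_{k+1}-\zeta_k)\Big\|_\infty<1-\frac\eta2. \tag{2.1}$$

*Remark 1.* From such assumptions and $\kappa\ge2\|\theta^o\|_2$, Huang and Yao (2018, Theorem 1) deduce that GLBI has no false positive before a stopping time. At that time it is sign consistent if the signal is strong enough. They require the bound $\Lambda$ only on the segments; our global version holds in Examples 1 and 2. Our proofs do not use their theorem.

For a set $\mathcal C$ in the oracle subspace, let $\mathrm{irr}(\mathcal C)$ be the supremum of $\mathrm{irr}(H)$ over all averages $H$ of Hessians at points of $\mathcal C$. If $\mathcal C$ is convex and contains $\theta^\star$ and every $\theta'_k$, then $\mu\le\mathrm{irr}(\mathcal C)$.

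### 2.2 Threshold Theorems

**Theorem 1** (Length of the dual path). *Under Assumption 1, suppose that $\beta^o\ne0$, $\kappa\delta\Lambda\le1$ and $\kappa\ge\sqrt{\Lambda/\lambda}\,\|\theta_0'-\theta^o\|_2$. For an absolute constant $C_0\ge1$, the quantity*

$$\bar V:=C_0\,(\Lambda/\lambda)^{1/3}N(\beta^o)$$

*has the following properties.*

Length: *$V\le\bar V$.*

No-false-positive: *If $\mu\le1/(4\bar V)$, then Assumption 2 holds with $\eta=C_{\rm irr}=1$, and $\beta_{k,S^c}=0$ whenever $k\delta\,\|\nabla\ell(\theta^\star)\|_\infty\le1/2$.*

The next two theorems show that this condition on $\mu$ cannot be relaxed by more than a constant factor. In both, $\Lambda$ bounds the full Hessian everywhere.

**Theorem 2** (Inconsistency in logistic regression). *Let $s\ge C$ and $1\le Q\le s^2$. There are a parameter $\theta^\star$ with $|S|=s$ and $p\le2s$, a design of $n_0\le s^C$ points, and numbers $\lambda,\Lambda$ with $\Lambda/\lambda\le CQ$, for which the following is true. Replicate the design to any sample size $n$ divisible by $n_0$. With probability at least*

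$$1-e^{-cs^{1/3}}-s^Cn^{-1/2},$$

*the four statements below hold simultaneously for all $\kappa\ge1$ and $0<\delta\le1/(\kappa\Lambda)$.*

Regularity: *The hypotheses of Theorem 1 hold, and $N(\beta^o)\le Cs^{1/3}$. If $Q=1$, the true coefficients differ by at most a factor of four.*

Irrepresentability: *$\mathrm{irr}(\nabla^2\ell(\theta^\star))=0$. On a convex set $\mathcal C$ containing $\theta^\star$, $\theta^o$ and every $\theta_k'$,*

$$\mathrm{irr}(\mathcal C)\le C(Qs)^{-1/3}.$$

Lasso: *For some $\gamma_0>0$, the solution of (1.1) has no false positive for any $\gamma\ge\gamma_0$, and it has the sign pattern of $\beta^\star$ at $\gamma_0$.*

GLBI: *A null variable enters while at least half of $S$ is still missing, and it never leaves. Hence $\mathrm{supp}(\beta_k)\ne S$ for every $k\ge0$.*

**Theorem 3** (Sharpness for any number of scales). *Let $1\le J\le s/6$ and $1\le Q\le\lfloor s/J\rfloor^2$. Suppose that $\mu_*:=C(QsJ^2)^{-1/3}\le1/2$. There is a $C^\infty$ loss on $\mathbb R^{s+1}$, without intercept, whose minimizer $\beta^\star$ has $s$ nonzero entries on at most $6J$ scales, with the following properties.*

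Regularity: *For a fixed matrix $P$ with $I/200\preceq P\preceq2QI$, we have $(1-\mu_*)P\preceq\nabla^2\ell\preceq(1+\mu_*)P$ everywhere.*

Irrepresentability: *$\mathrm{irr}(\mathcal C)\le\mu_*$ when $\mathcal C$ is the entire oracle subspace.*

GLBI: *Put $\Lambda=4Q$ and $\lambda=1/400$. For all $\kappa\ge1$ and $0<\delta\le1/(\kappa\Lambda)$, the hypotheses of Theorem 1 hold, and $\mathrm{supp}(\beta_k)\ne S$ for every $k$.*

The proofs are in Appendices A, C and D.

*Remark 2.* For bounded condition number, the irrepresentable constant that GLBI tolerates in the worst case is thus of order $s^{-1/3}$ for comparable coefficients. It falls to $1/s$ for geometrically decaying ones. For the Lasso it is one. In particular, (2.1) cannot be replaced by $\mu\le c$ for any constant $c>0$. Theorem 2 has $\alpha^\star=-\log2$, so its range $\kappa\ge1$ includes every $\kappa$ allowed in Remark 1.

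*Remark 3.* The constants in the examples are large. The logistic design contains rare points of high leverage, and we do not determine the threshold for sub-Gaussian or Ising designs. Nor do we treat $1<\kappa\delta\Lambda<2$, or sharpness for $Q\gg(s/J)^2$. The failure concerns the support and the order of entry, so it does not exclude a repair by thresholding afterwards.

## 3 Constructions

### 3.1 A Long Dual Path

Given $s\ge6$ and $1\le Q\le s^2$, put

$$m=\max\big(1,\lfloor(Qs)^{1/3}/6\rfloor\big),\quad b=\min\big(m^2,\lfloor s/(6m)\rfloor\big),\quad q=\frac{m^2}b,\quad W=\frac b{100}.$$

Then $m\ge(Qs)^{1/3}/12$, $b\ge1$, $1\le q\le Q$ and $m(2b+1)\le s/2$.

For each $i\le m$, take two blocks $B_i^+,B_i^-\subset S$ of size $b$ and one *probe* $a_i\in S$, all disjoint. The remaining variables, at least half of $S$, form $B_0$. Let $B$ be $S$ without the probes. Define

$$v_i=\frac1b\big(\mathbf 1_{B_i^+}-\mathbf 1_{B_i^-}-m\,e_{a_i}\big),\qquad H_0=\sum_{j\in B}e_je_j^T+W\sum_{i=1}^mv_iv_i^T .$$

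The $v_i$ have disjoint supports and $W\|v_i\|_2^2=(2+q)/100$. Solving $v_i^Tu$ for $u_{a_i}$ gives $u_{a_i}^2\le4\|u_{B_i^+\cup B_i^-}\|_2^2+200W(v_i^Tu)^2$. Hence

$$I/200\preceq H_0\preceq2qI. \tag{3.1}$$

With $T_i=1+i/m$, define the signal $u^\star\in\mathbb R^S$ by

$$u_j^\star=\frac1{T_{i-1}}\ \text{on }B_i^+,\qquad u_j^\star=\frac1{T_i}\ \text{on }B_i^-,\qquad u^\star_{a_i}=\frac1{qT_{i-1}T_i},\qquad u_j^\star=\frac14\ \text{on }B_0 .$$

Note that $v_i^Tu^\star=0$. Block $B_i^+$ will enter near time $T_{i-1}$, and $B_i^-$ near time $T_i$. In between, the two are out of balance, and the probe receives a gradient of order $m$.

To cover both applications, consider the recursion with $z_0=0$,

$$\begin{gathered}z_{k+1}=z_k-\varepsilon\delta\Big(\sum_{j\in B}(u_{k,j}-u_j^\star)e_j+W\sum_{i=1}^m h_{k,i}\,\omega_{k,i}\,v_i+r_k\Big),\\ u_k=(\kappa/\varepsilon)\,\mathcal S(z_k),\qquad \omega_{k,i}=v_i^Tu_k,\qquad t_k=k\varepsilon\delta .\end{gathered}\tag{3.2}$$

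When $h\equiv1$ and $r\equiv0$, the sequence $\beta_k=\varepsilon u_k$ is GLBI for the quadratic loss with Hessian $H_0$ and minimizer $\varepsilon u^\star$.

**Lemma 1** (Pulses). *There is an absolute constant $c_0>0$ with the following property. Suppose that $\kappa\ge1$ and $\kappa\delta\le1/(4q)$, that $\varepsilon$ and all $\|r_k\|_\infty$ are at most $c_0/m^2$, and that $h_{k,i}\in[1/100,9/8]$ whenever $|\omega_{k,i}|\le5$. Then:*

*(a) For every $k$, $\max_i|\omega_{k,i}|\le5$ and $\sum_i|\omega_{k,i}|\le20$.*

*(b) At least $0.49/(\varepsilon\delta)$ indices $k$ satisfy both $1<t_k<t_{k+1}\le2$ and $\max_i\omega_{k,i}\ge2/5$.*

*(c) $u_{k,B_0}=0$ whenever $t_k\le3$.*

The proof is in Appendix B.

### 3.2 Application: Logistic Model

Add $m$ null variables, so that $p=s+m$. Let $\varepsilon=s^{-D}$ for a large absolute integer $D$, and put

$$\alpha^\star=-\log2,\qquad\beta_S^\star=\varepsilon u^\star,\qquad f=\frac{100}W\mathbf 1_{S^c},$$

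$$R=\sqrt{18p},\qquad M=2\cdot10^6q,\qquad\varpi=\frac{9W\varepsilon^2}4 .$$

The design is as follows.

| Type | Point | Relative frequency of each point |
|---|---|---|
| I | $\pm Re_j$ for $j\in B$, and $\pm R\sqrt M\,e_j$ for $j\in S^c$ | $1/(8p)$ |
| II | $(\pm v_i-f)/\varepsilon$ for $i\le m$ | $\varpi$ |
| II | $f/\varepsilon$ | $2m\varpi$ |
| III | $0$ | the remainder, at least $1/2$ |

All frequencies are multiples of $1/n_0$, where $n_0=400ps^{2D}$.

The type II points drive each null variable by the second differences $\phi(\alpha,\omega_i)$, where $\omega_i=v_i^T\beta/\varepsilon$ and

$$\begin{aligned}\phi(\alpha,\omega)&:=\sigma(\alpha+\omega)+\sigma(\alpha-\omega)-2\sigma(\alpha)\\&=-\sinh\alpha\,\Big(\frac1{\cosh\alpha+1}-\frac1{\cosh\alpha+\cosh\omega}\Big).\end{aligned}\tag{3.3}$$

For $\alpha<0$ this is nonnegative and increasing in $|\omega|$, so all $m$ pulses push in the same direction. Its derivative vanishes at $\omega=0$. The irrepresentable constant therefore sees essentially one probe at a time, while GLBI adds up the effects of all of them.

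### 3.3 Application: Nearly Quadratic Losses

Split $S$ into $J$ groups of size at least $\lfloor s/J\rfloor$, and apply Section 3.1 to each group with the given $Q$. Give group $l$ the signal $\varepsilon_lu^\star$, where $\varepsilon_l=2^{-l}\varepsilon$ and $\varepsilon$ is small. Add one null variable. Let $P$ be block diagonal, with the matrices $H_0$ of the groups followed by the entry $2Q$. The loss is

$$\ell(\beta)=\frac12(\beta-\beta^\star)^TP(\beta-\beta^\star)-\frac{\mu_0}{2Q}\,\Xi\big(P(\beta-\beta^\star)\big). \tag{3.4}$$

Appendix D chooses $\mu_0$ and $\Xi$ so that the null dual variable grows at least in proportion to the $\ell_\infty$ length travelled during the pulses.

# Supplementary Material

## A Length of the Oracle Dynamics

Until the last paragraph of this appendix we work in the oracle subspace and drop the primes. Write

$$g_k=\nabla_{S_\alpha}\ell(\theta_k),\qquad E_k=\ell(\theta_k)-\ell(\theta^o),\qquad d_k=\|\theta_k-\theta^o\|_2 .$$

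Then $\zeta_{k+1}=\zeta_k-\delta g_k$. Also $\zeta_k\in\partial\Phi(\theta_k)$ for $\Phi(\theta)=\|\beta\|_1+\|\theta\|_2^2/(2\kappa)$. Define the Bregman divergence

$$\Psi_k(\theta):=\Phi(\theta)-\Phi(\theta_k)-\langle\zeta_k,\theta-\theta_k\rangle\ \ge\ \|\theta-\theta_k\|_2^2/(2\kappa).$$

At $\theta=\theta^o$ this is the potential used by Osher et al. (2016) and Huang and Yao (2018). We also evaluate it at earlier iterates.

### A.1 Properties of the Oracle Dynamics

**Lemma 2.** *If $0\preceq\nabla^2\ell\preceq\Lambda I$ everywhere and $\kappa\delta\Lambda\le1$, then for every $\theta$,*

$$\Psi_{k+1}(\theta)-\Psi_k(\theta)\le\delta\big(\ell(\theta)-\ell(\theta_{k+1})\big)-\frac\delta{2\Lambda}\|\nabla\ell(\theta)-g_k\|_2^2. \tag{A.1}$$

*In particular, $\ell(\theta_k)$ is nonincreasing.*

*Proof.* Expanding the definitions gives the three-point identity of Chen and Teboulle (1993),

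$$\Psi_{k+1}(\theta)-\Psi_k(\theta)=\delta\langle g_k,\theta-\theta_{k+1}\rangle-\Psi_k(\theta_{k+1}).$$

Since $1/\kappa\ge\delta\Lambda$,

$$\Psi_k(\theta_{k+1})\ge\frac{\delta\Lambda}2\|\theta_{k+1}-\theta_k\|_2^2\ge\delta\big(\ell(\theta_{k+1})-\ell(\theta_k)-\langle g_k,\theta_{k+1}-\theta_k\rangle\big).$$

A convex function with $\Lambda$-Lipschitz gradient satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\ell(\theta_k)+\langle g_k,\theta-\theta_k\rangle\le\ell(\theta)-\frac1{2\Lambda}\|\nabla\ell(\theta)-g_k\|_2^2 .$$

These three displays give (A.1). Taking $\theta=\theta_k$ gives monotonicity. ∎

From now on, assume the hypotheses of Theorem 1. Then

$$\tfrac\lambda2d_k^2\le E_k\le E_0\le\tfrac\Lambda2d_0^2,\qquad\|g_k\|_2^2\le2\Lambda E_k. \tag{A.2}$$

Thus $d_k\le\kappa$. Since $\|\zeta_k-\theta_k/\kappa\|_\infty\le1$, it follows that

$$\|\zeta_k-\zeta_l\|_\infty\le4\quad\text{for all }k,l. \tag{A.3}$$

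**Lemma 3** (Cube-root inequality). *Let $k_1<k_2$ and $T=(k_2-k_1)\delta$. Then*

$$\delta\sum_{k_1\le k<k_2}\|g_k\|_\infty\le14\,\big(\Lambda T^2E_{k_1}\big)^{1/3}.$$

*Proof.* All sums run over $k_1\le k<k_2$. Sum (A.1) with $\theta=\theta_{k_1}$. The left side becomes $\Psi_{k_2}(\theta_{k_1})\ge0$, so

$$\delta\sum\|g_k-g_{k_1}\|_2^2\le2\Lambda T(E_{k_1}-E_{k_2}).$$

By Cauchy–Schwarz,

$$A:=\delta\sum\|g_k-g_{k_1}\|_2\le T\sqrt{2\Lambda(E_{k_1}-E_{k_2})}.$$

The triangle inequality gives $\delta\sum\|g_k\|_\infty\le T\|g_{k_1}\|_\infty+A$ and $T\|g_{k_1}\|_\infty\le\|\zeta_{k_2}-\zeta_{k_1}\|_\infty+A$. With (A.3), every interval of indices therefore satisfies

$$\delta\sum\|g_k\|_\infty\le4+2T\sqrt{2\Lambda(E_{k_1}-E_{k_2})}. \tag{A.4}$$

Put $Y=\Lambda T^2E_{k_1}$. If $Y\le1$, then (A.2) bounds the length by $\sqrt{2Y}\le\sqrt2\,Y^{1/3}$.

Otherwise let $l=\lceil Y^{1/3}\rceil\le2Y^{1/3}$. If $k_2-k_1\le l$, then (A.3) bounds the length by $4l$. If $k_2-k_1>l$, cut the interval into $l$ consecutive pieces of duration at most $2T/l$, and apply (A.4) to each. The decrements of $E_k$ over the pieces sum to at most $E_{k_1}$. By Cauchy–Schwarz, the length is at most

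$$4l+\frac{4T}l\sqrt{2\Lambda lE_{k_1}}=4l+4\sqrt{2Y/l}\le14Y^{1/3}.\qquad∎$$

### A.2 Proof of Theorem 1

For $i\in\mathbb Z$, let

$$I_i=\{k:\ \tfrac\lambda24^{i-1}<E_k\le\tfrac\lambda24^i\}.$$

These sets are intervals, and they cover all $k$ with $g_k\ne0$. If $I_i$ is nonempty, then $2^i<2\kappa$ by (A.2).

Fix such an $i$. Let $k$ be the first index of $I_i$, and let $T=\delta|I_i|$. Summing (A.1) with $\theta=\theta^o$ shows that $I_i$ is finite and that

$$(T-\delta)\,\lambda4^i/8\le\Psi_k(\theta^o). \tag{A.5}$$

Let $Z=\{j:\mathrm{sign}\,\beta_{k,j}\ne\mathrm{sign}\,\beta_j^o\}$ and $\rho_k=z_{k,S}-\beta_{k,S}/\kappa$. Then

$$\Psi_k(\theta^o)=\|\beta^o\|_1-\langle\rho_k,\beta_S^o\rangle+\frac{d_k^2}{2\kappa}\le2\sum_{j\in Z}|\beta_j^o|+\frac{4^i}{2\kappa},\qquad\sum_{j\in Z}(\beta_j^o)^2\le d_k^2\le4^i .$$

The entries with $2^r\le|\beta^o_j|<2^{r+1}$ therefore contribute at most $\min(2^{r+1}s_r,\,4^i2^{-r})$ to $\sum_Z|\beta_j^o|$. With (A.5) and $\lambda\delta\le1/\kappa$, this gives

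$$\lambda T2^i\le\frac{5\cdot2^i}\kappa+32\sum_r\min\big(s_r2^{r-i},2^{i-r}\big).$$

Now $\Lambda T^2E_k\le(\Lambda/\lambda)(\lambda T2^i)^2$. By Lemma 3 and the subadditivity of $x^{2/3}$,

$$V\le C\Big(\frac\Lambda\lambda\Big)^{1/3}\Big[\sum_{i:\,2^i<2\kappa}\Big(\frac{2^i}\kappa\Big)^{2/3}+\sum_r\sum_{i\in\mathbb Z}\min\big(s_r2^{r-i},2^{i-r}\big)^{2/3}\Big].$$

The first sum is at most $C$. For each $r$, the inner sum splits into two geometric series whose largest terms are at most $s_r^{1/3}$. Since $N(\beta^o)\ge1$, we obtain $V\le\bar V$.

Finally, suppose that $\mu\le1/(4\bar V)$. Then $\mu\le1/4$, and the left side of (2.1) is at most $\mu V\le1/4$. This proves Assumption 2. The definition of $\overline{\mathrm{irr}}_k$ gives

$$\nabla_{S^c}\ell(\theta_k')=\overline{\mathrm{irr}}_k\big(g_k-\nabla_{S_\alpha}\ell(\theta^\star)\big)+\nabla_{S^c}\ell(\theta^\star).$$

If GLBI has no false positive before step $K$, it follows the oracle dynamics until then. Hence

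$$\|z_{K,S^c}\|_\infty\le\mu V+(1+\mu)K\delta\|\nabla\ell(\theta^\star)\|_\infty .$$

In the stated range this is at most $7/8$, and induction on $K$ completes the proof. ∎

## B Proof of Lemma 1

Put $\bar r=c_0/m^2$ and $\tau=\varepsilon\delta\le\bar r$. We take $c_0$ small enough for each of the inequalities below. A superscript $+$ on an iterate denotes the next iterate.

For $j\in B_0$, induction gives $|z_{k,j}|\le t_k(1/4+\bar r)<1$ while $t_k\le3$. This proves (c).

Fix $i$ and suppress the indices $i,k$. Write $T=T_{i-1}$ and

$$\Delta=\frac1b\Big(\sum_{j\in B^+}u_j-\sum_{j\in B^-}u_j\Big),\qquad w=\frac mb\,u_a,\qquad\omega=\Delta-w .$$

At $u^\star$, the quantity $\Delta$ takes a value $\Delta^\star\in(0,1/m]$. For $j\in B^\pm$, put $\nu_j=u_j^\star\mp h\omega/100-r_j$. Then (3.2) reads

$$z_j^+=z_j+\tau(\nu_j-u_j),\qquad z_a^+=z_a+\tau\,(mh\omega/100-r_a).$$

**Step 1: bounds valid at all times.** The map $\mathcal S$ is nondecreasing and 1-Lipschitz. So $u_j^+-u_j$ equals $\nu_j-u_j$ times a factor in $[0,\kappa\delta]$. Likewise, when $|\omega|\le5$, the increment $w^+-w$ equals $\Delta-100r_a/(mh)-w$ times a factor in $[0,\kappa\delta qh/100]\subset[0,1]$. Thus $|\omega|\le5$ implies that $u_j^+$ lies between $u_j$ and $\nu_j$, and that

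$$|\nu_j-u_j^\star|\le\tfrac1{16}\le\tfrac18u_j^\star,\qquad|w^+|\le\max\big(|w|,\ |\Delta|+1/m\big). \tag{B.1}$$

By induction, $0\le u_j\le2$, $|\Delta|\le2$, $|w|\le3$ and $|\omega|\le5$ at all times.

Call $j\in B^\pm$ *active* if $z_j>1$. In that case $z_j^+-1=(1-\kappa\delta)(z_j-1)+\tau\nu_j>0$. An active variable therefore stays active, and it obeys

$$u_j^+=(1-\kappa\delta)u_j+\kappa\delta\,\nu_j. \tag{B.2}$$

Over a time $t$, the factors $1-\kappa\delta$ multiply to at most $e^{-t/\varepsilon}$, because $\kappa\ge1$.

**Step 2: entry times.** While $t_k\le T-5\bar r$, induction shows that $u$ vanishes on $B^+\cup B^-\cup\{a\}$, with $|z_j-t_ku_j^\star|\le2\bar r$ and $|z_a|\le2\bar r$. At the last such index,

$$1-z_j=O(\bar r)\ \text{ on }B^+,\qquad1-z_j=u_j^\star/m+O(\bar r)\ \text{ on }B^- .$$

By (B.1), an inactive $z_j$ then increases at a speed between $\frac78u_j^\star$ and $\frac98u_j^\star$. The speed of $z_a$ is at most $m/16$. Consequently:

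- All of $B^+$ is active when $t_k\ge T+1/(8m)$.
- None of $B^-$ is active when $t_k\le T+3/(4m)$, and all of it is active when $t_k\ge T+5/(4m)$.
- $w=0$ when $t_k\le T+3/m$.

**Step 3: the pulse.** Suppose that $t_k-T\in[1/(4m),3/(4m)]$. Each $j\in B^+$ has been active for a time at least $1/(10m)$. By (B.2),

$$u_j\ge\tfrac7{16}\big(1-e^{-1/(10m\varepsilon)}\big)\ge\tfrac25 .$$

Since $u$ vanishes on $B^-\cup\{a\}$, we get $\omega\ge2/5$. As $i$ varies, these $m$ time windows are disjoint and lie in $(1,2-1/(4m)]$. Together they contain at least $(1/2-m\tau)/\tau\ge0.49/\tau$ indices. This proves (b).

**Step 4: after the pulse.** For $t_k\ge T+5/(4m)$, averaging (B.2) gives

$$\Delta^+=(1-\kappa\delta)\Delta+\kappa\delta\,(\Delta^\star-h\omega/50+r'),\qquad|r'|\le2\bar r. \tag{B.3}$$

While $w=0$, we have $\omega=\Delta$ and $0\le1-\kappa\delta(1+h/50)\le1-\kappa\delta$. Hence

$$|\Delta^+|\le(1-\kappa\delta)|\Delta|+\kappa\delta(1/m+2\bar r).$$

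At the first index with $t_k\ge T+2/m$, we therefore have $w=0$ and

$$|\Delta|\le1/m+2\bar r+2e^{-1/(2m\varepsilon)}\le2/m .$$

By (B.1) and (B.3), the pair of bounds $|\Delta|\le2/m$ and $|w|\le3/m$ persists from then on.

So $|\omega_{k,i}|\le5/m$ unless $t_k\in(T_{i-1}-1/m,\ T_{i-1}+2/m)$. For a given $k$, this exception applies to at most three values of $i$. Thus $\sum_i|\omega_{k,i}|\le5+3\cdot5$, which proves (a). ∎

## C Path Inconsistency of GLBI for the Logistic Model

We write $O^*(x)$ for a quantity of norm at most $s^Cx$, where $C$ does not depend on $D$. For large $D$, a term $O^*(\varepsilon)$ is smaller than any prescribed negative power of $s$.

Let $L=\mathbb E\,\ell$ and $\tilde x=(1,x)$. Then $\ell(\theta)=L(\theta)-\xi^T\theta$, where

$$\xi=\frac1n\sum_{i=1}^n\big(1_{\{y^{(i)}=1\}}-\sigma(\theta^{\star T}\tilde x^{(i)})\big)\,\tilde x^{(i)} .$$

Note that $\sigma(\alpha^\star)=1/3$ and $\sigma'(\alpha^\star)=2/9$. The second moment matrix of $\tilde x$ under the design is

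$$\Sigma=\mathrm{diag}\Big(1,\ \tfrac92H_0,\ \tfrac92M\big(I+\mathbf 1\mathbf 1^T/m\big)\Big).$$

By (3.1), $\Sigma\succeq I/50$, so $\ell$ is strictly convex. Also $\nabla^2\ell\preceq\Sigma/4\preceq\Lambda I$ everywhere, with $\Lambda:=3M$.

### C.1 Properties of the Design

**Lemma 4.** *The event $\mathcal E=\{\|\xi\|_2\le\varepsilon^2,\ \max_{j\in S^c}\xi_j\ge0\}$ has probability at least $1-0.7^m-O^*(\varepsilon^{-4}n^{-1/2})$.*

*Proof.* By Markov's inequality, $\mathbb P(\|\xi\|_2>\varepsilon^2)\le(p+1)\Lambda/(n\varepsilon^4)$.

For $j\in S^c$, write $\xi_j=U_0+U_j$, where $U_0$ comes from the type II points and $U_j$ from the points $\pm R\sqrt Me_j$. These $m+1$ variables are independent, with $\mathrm{Var}\,U_0=M/(mn)$ and $\mathrm{Var}\,U_j=M/n$. Each is a multiple of a signed sum of at least $n\varpi$ independent centered Bernoulli$(1/3)$ variables.

By the Berry–Esseen theorem, each is within Kolmogorov distance $C(n\varpi)^{-1/2}$ of the centered normal law with the same variance. Replacing them by normal variables one at a time gives

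$$\mathbb P\big(\max_{S^c}\xi_j<0\big)\le\mathbb E\big[F(X/\sqrt m)^m\big]+C(m+1)(n\varpi)^{-1/2},$$

where $X$ is standard normal with distribution function $F$. Log-concavity gives $F(x)\le\frac12e^{x\sqrt{2/\pi}}$. The expectation is therefore at most $(e^{1/\pi}/2)^m\le0.7^m$. ∎

The rest of the argument is deterministic and takes place on $\mathcal E$, which does not depend on $\kappa$ or $\delta$.

**Lemma 5.** *On the convex set $\mathcal D=\{\theta:L(\theta)-L(\theta^\star)\le\Lambda s\varepsilon^2\}$, we have $\theta-\theta^\star=O^*(\varepsilon)$. Moreover, $\mathcal D$ contains every $\theta$ with $\ell(\theta)\le\ell(\alpha^\star,0)$.*

*Proof.* The true linear predictors lie in $[-1,0]$. By Taylor's formula, a design point of frequency $\varpi'$ therefore contributes at least $c\varpi'\min(e^2,|e|)$ to $L(\theta)-L(\theta^\star)$, where $e=\tilde x^T(\theta-\theta^\star)$.

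On $\mathcal D$ this gives $e=O^*(\varepsilon)$ for types I and III, which controls all coordinates except the probes. For type II it gives $e=O^*(1)$. Hence $v_i^T\beta=O^*(\varepsilon)$, which controls the probes.

Next, $L(\alpha^\star,0)-L(\theta^\star)\le\Lambda s\varepsilon^2/2$. So $(\alpha^\star,0)$ is interior to $\mathcal D$, and on the boundary of $\mathcal D$,

$$\ell(\theta)-\ell(\alpha^\star,0)\ge\Lambda s\varepsilon^2/2-O^*(\varepsilon^3)>0 .$$

Convexity of $\ell$ gives the second claim. ∎

It follows that $\theta_0$, $\theta^o$ and the solutions of (1.1), restricted to the oracle subspace or not, exist and lie in $\mathcal D$. So do all iterates of GLBI and of the oracle dynamics, by Lemma 2 applied on the whole space and on the oracle subspace. At all these points, $\alpha=-\log2+O^*(\varepsilon)$.

We now record the gradients, with $u=\beta_S/\varepsilon$ and $\omega_i=v_i^Tu$. For $\theta\in\mathcal D$ in the oracle subspace,

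$$\begin{gathered}\varepsilon^{-1}\nabla_S\ell=\sum_{j\in B}(u_j-u_j^\star)e_j+W\sum_ih_i\omega_iv_i+O^*(\varepsilon),\\ h_i=\frac94\cdot\frac{\sigma(\alpha+\omega_i)-\sigma(\alpha-\omega_i)}{\omega_i}.\end{gathered}\tag{C.1}$$

The first sum comes from type I, by the mean value theorem and $\frac{2R^2}{8p}\sigma'(\alpha^\star)=1$. The second sum is the exact contribution of type II to $\varepsilon^{-1}\nabla_SL$. At a probe, the error term is just $-\xi_{a_i}/\varepsilon$.

The number $h_i$ is the average of $\frac92\sigma'$ between $\alpha-\omega_i$ and $\alpha+\omega_i$. Hence $h_i\le9/8$. Also $h_i\ge1/100$ if $|\omega_i|\le5$, and $h_i\ge1/2$ if $|\omega_i|\le1$. Therefore **Lemma 1 applies to the oracle dynamics.**

For $j\in S^c$ and arbitrary $\theta$, put $\psi=f^T\beta/\varepsilon$. Then

$$\nabla_j\ell=\Gamma(\alpha,\beta_j)+G(\theta)-\xi_j, \tag{C.2}$$

where

$$\begin{aligned}\Gamma(\alpha,x)&=\frac{R\sqrt M}{8p}\big[\sigma(\alpha+R\sqrt Mx)-\sigma(\alpha-R\sqrt Mx)\big],\\ G(\theta)&=225\,\varepsilon\sum_{i=1}^m\big[2\sigma(\alpha+\psi)-\sigma(\alpha+\omega_i-\psi)-\sigma(\alpha-\omega_i-\psi)\big].\end{aligned}$$

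The function $\Gamma(\alpha,\cdot)$ vanishes at zero and has slope in $[0,9M/8]$. The function $G$ depends on $\beta_{S^c}$ only through $\sum_{S^c}\beta_j$, with slope in $[0,9M/(8m)]$. When that sum is zero,

$$G=-225\,\varepsilon\sum_i\phi(\alpha,\omega_i). \tag{C.3}$$

**Lemma 6.** *Let*

$$\mathcal C=\Big\{\theta\in\mathcal D:\ \beta_{S^c}=0,\ \max_i|\omega_i|\le5,\ \sum_i|\omega_i|\le400\Big\}.$$

*Then $\nabla^2\ell\succeq\lambda I$ on $\mathcal C$, with $\lambda=\sigma'(6)/50$. Moreover, $\mathrm{irr}(\mathcal C)\le C/m$ and $\mathrm{irr}(\nabla^2\ell(\theta^\star))=0$.*

*Proof.* On $\mathcal C$ all linear predictors lie in $[-6,6]$, so $\nabla^2\ell\succeq\sigma'(6)\Sigma$.

Let $H$ be an average of Hessians over $\mathcal C$, and let $\eta_i^\pm$ be the corresponding average of $\sigma'(\alpha\pm\omega_i)$. For $j\in S^c$,

$$H_{a_i,S}=-\frac{\varpi}{\varepsilon^2}\,\frac mb\,(\eta_i^++\eta_i^-)\,v_i^T,\qquad H_{j,S}=-\frac{\varpi}{\varepsilon^2}\,\frac{100}W\sum_i(\eta_i^+-\eta_i^-)\,v_i^T .$$

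The intercept entries $H_{a_i,\alpha}$ and $H_{j,\alpha}$ are $O^*(\varepsilon)$. Indeed, type II contributes $O^*(\varpi/\varepsilon)$, and the type I terms cancel because $\beta_j=0$. Hence

$$H_{j,S_\alpha}=\sum_i\vartheta_iH_{a_i,S_\alpha}+O^*(\varepsilon),\qquad\vartheta_i=\frac{10^4}m\cdot\frac{\eta_i^+-\eta_i^-}{\eta_i^++\eta_i^-}.$$

Since $H_{S_\alpha,S_\alpha}\succeq\lambda I$, this gives

$$H_{j,S_\alpha}H_{S_\alpha,S_\alpha}^{-1}=\sum_i\vartheta_ie_{a_i}^T+O^*(\varepsilon).$$

Now $\eta_i^\pm\ge\sigma'(6)$ and $\sum_i|\eta_i^+-\eta_i^-|\le800\sup|\sigma''|$. So this row has $\ell_1$ norm at most $C/m$.

At $\theta^\star$, every point with $x_j\ne0$ has linear predictor $\alpha^\star$. Thus $H_{j,S_\alpha}=\frac29\Sigma_{j,S_\alpha}=0$ there. ∎

### C.2 Proof of Theorem 2

The probability bound follows from Lemma 4, since $m\ge s^{1/3}/12$ and $D$ is an absolute constant.

**The restricted Lasso path.** For $\gamma\ge0$, let $\hat\theta_\gamma$ solve (1.1) on the oracle subspace, so that $\hat\theta_0=\theta^o$. If $\gamma\ge3\varepsilon/2$, then (C.1)–(C.3) show that $(\alpha_0,0)$ solves both the restricted and the unrestricted problem.

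Let $\gamma<3\varepsilon/2$. Optimality at the probe $a_i$ gives

$$|h_i\omega_i|\le\frac{100(\gamma+\varepsilon^2)}{m\varepsilon}\le\frac{200}m<\frac12 ,$$

because $s$ is large. As a function of $\omega_i$, the product $h_i\omega_i$ is odd and increasing, and it is at least $\omega_i/2$ on $[0,1]$. Therefore

$$|\omega_i|\le\frac{200(\gamma+\varepsilon^2)}{m\varepsilon}\le\frac{400}m, \tag{C.4}$$

and $\hat\theta_\gamma\in\mathcal C$. Strong convexity on $\mathcal C$ now gives

$$\|\hat\theta_\gamma-\theta^\star\|_2\le(\sqrt s\,\gamma+\varepsilon^2)/\lambda. \tag{C.5}$$

**Regularity and irrepresentability.** The convex set $\mathcal C$ contains $\theta^\star$ and $\theta^o$. By Lemma 1(a), it also contains the oracle path. Lemma 6 gives Assumption 1 with $\Lambda/\lambda\le CQ$, together with both irrepresentability claims.

The condition on $\kappa$ in Theorem 1 holds because $\theta'_0-\theta^o=O^*(\varepsilon)$. The entries of $u^\star$ lie in $[\frac14,1]\cup[\frac1{4q},\frac1q]$. By (C.5), $\beta^o$ therefore occupies at most $C$ scales.

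**The Lasso.** Put $\gamma_0=2\varepsilon^2$, and let $\gamma_0\le\gamma<3\varepsilon/2$. Since $|\phi(\alpha,\omega)|\le\omega^2$, equations (C.2)–(C.4) give

$$|\nabla_j\ell(\hat\theta_\gamma)|\le\frac{C\gamma^2}{m\varepsilon}+\varepsilon^2\le\Big(\frac Cm+\frac12\Big)\gamma<\gamma\qquad(j\in S^c).$$

Thus $\hat\theta_\gamma$ satisfies the optimality conditions of (1.1), and it is the unique solution. This is the primal-dual witness argument of Wainwright (2009). At $\gamma_0$, the error in (C.5) is $O^*(\varepsilon^2)$, while every true coefficient is at least $\varepsilon/(4q)$. So the signs are correct.

**A null variable enters GLBI.** Let $j^*$ maximize $\xi_j$ over $S^c$, so that $\xi_{j^*}\ge0$. Let $K\le\infty$ be the first index at which GLBI has a false positive. For $k\le K$, the coordinates in $S_\alpha$ agree with the oracle dynamics. By (C.2) and (C.3),

$$z_{k,j}=225\,\varepsilon\delta\sum_{l<k}\sum_i\phi(\alpha_l,\omega_{l,i})+k\delta\,\xi_j\qquad(j\in S^c,\ k\le K). \tag{C.6}$$

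Every $\phi$ in this sum is nonnegative. By (3.3) and $\cosh(2/5)\ge1.08$,

$$\phi(\alpha^\star,2/5)\ge\frac34\Big(\frac1{2.25}-\frac1{2.33}\Big)>0.011 .$$

Hence $\phi(\alpha_l,\omega)\ge0.01$ whenever $\omega\ge2/5$.

Since $225\cdot0.01\cdot0.49>1$, Lemma 1(b) and (C.6) with $j=j^*$ force $t_K\le2$. At index $K$, all null dual coordinates are at least $-2\varepsilon$, and $z_{K,j^*}$ is the largest of them. So $z_{K,j^*}>1$. By Lemma 1(c), all of $B_0$ is missing at every $k\le K$.

**It never leaves.** The map $z\mapsto z-\delta\,\Gamma(\alpha_k,\kappa\mathcal S(z))$ is nondecreasing, because $\frac98M\kappa\delta\le1$. The term $G$ is common to all null variables. By induction, $z_{k,j}\le z_{k,j^*}$ for all $k$ and all $j\in S^c$. In particular, $\sum_{S^c}\beta_{k,j}\le m\beta_{k,j^*}$.

Suppose that $z_{k,j^*}>1$. Since $\alpha_k<0$, the expression (C.3) is nonpositive, whatever the values of the $\omega_i$. The slope bounds for $\Gamma$ and $G$ then give $\nabla_{j^*}\ell(\theta_k)\le\frac94M\beta_{k,j^*}$. As $\kappa\delta\le1/(3M)$,

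$$z_{k+1,j^*}-1\ge\big(1-\tfrac94M\kappa\delta\big)(z_{k,j^*}-1)\ge\tfrac14(z_{k,j^*}-1)>0 .$$

Thus $\beta_{k,j^*}>0$ for every $k\ge K$. ∎

## D Proof of Theorem 3 on Nearly Quadratic Losses

The perturbation $\Xi$ is built from a smoothed function of the $\ell_\infty$ norm. The smoothing follows the standard convolution technique; see Duchi et al. (2012).

**Lemma 7.** *There is a $C^\infty$ function $\chi:\mathbb R^s\to[0,1]$ that equals one when $4\le\|g\|_\infty\le8$ and vanishes unless $1\le\|g\|_\infty\le11$. It satisfies $\|\nabla\chi\|_1\le1$ and $\|\nabla^2\chi\|_{\rm op}\le C$.*

*Proof.* The function $\chi_0(g)=\big(1-\mathrm{dist}(\|g\|_\infty,[3,9])\big)_+$ is 1-Lipschitz for the $\ell_\infty$ norm. Let $\varphi$ be a probability density that is the square of a smooth function supported in $[-1,1]$. Its Fisher information $I_\varphi$ is finite.

Let $Y$ have independent entries with density $\varphi$, and set $\chi(g)=\mathbb E\,\chi_0(g-Y)$. Only the Hessian bound needs an argument. For Euclidean unit vectors $v,v'$,

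$$v^T\nabla^2\chi(g)\,v'=\mathbb E\Big[\partial_v\chi_0(g-Y)\sum_jv_j'\,\frac{\varphi'(Y_j)}{\varphi(Y_j)}\Big].$$

Here $|\partial_v\chi_0|\le1$, and the sum has mean zero and variance $I_\varphi$. The expectation is therefore at most $\sqrt{I_\varphi}$ in absolute value. ∎

*Proof of Theorem 3.* **The oracle path is long.** First consider GLBI on $\mathbb R^S$ for the quadratic part of (3.4), with gradients $g_k$. The groups evolve independently. Let $m_l$ be the value of $m$ in group $l$. For $\varepsilon\le c_0/s^2$, Lemma 1 applies to every group with $h\equiv1$ and $r\equiv0$.

At each index supplied by Lemma 1(b) for group $l$, some probe has a gradient of magnitude at least $\varepsilon_lm_l/250$. These indices satisfy $1/\varepsilon_l<k\delta<2/\varepsilon_l$, so different groups supply disjoint sets of indices. Let $\mathcal K$ be the union of these sets. Then

$$\delta\sum_{k\in\mathcal K}\|g_k\|_\infty\ge V_0:=\sum_{l=1}^J\frac{m_l}{1000}\ge c\,(QsJ^2)^{1/3}. \tag{D.1}$$

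For $k\in\mathcal K$, the norm $\|g_k\|_\infty$ lies in a compact subinterval of $(0,\infty)$ that does not depend on $\kappa$ or $\delta$. The upper end comes from Lemma 2 and $\|g_k\|_2^2\le2\Lambda E_0$.

**The perturbation.** Choose a finite set $\mathcal R\subset\mathbb Z$ such that the intervals $[4\cdot2^r,8\cdot2^r]$, $r\in\mathcal R$, cover this subinterval. In (3.4), take $\mu_0=9/V_0$ and

$$\Xi(g,x)=\sum_{r\in\mathcal R}4^r\sin(2^{-r}x)\,\chi(2^{-r}g)\qquad(g\in\mathbb R^S,\ x\in\mathbb R).$$

Each point lies in the support of at most four terms. Lemma 7 therefore gives $\|\nabla^2\Xi\|_{\rm op}\le C$. Since $P^2\preceq2QP$, the Hessian of $\ell$ lies between $(1-C\mu_0)P$ and $(1+C\mu_0)P$. By (D.1), the constant in $\mu_*$ can be chosen so that $\max(C,4)\mu_0\le\mu_*$.

The function $\Xi$ vanishes near the origin, so $\beta^\star$ is the minimizer of $\ell$. The bounds on $P$ follow from (3.1), and each group occupies at most six scales. For small $\varepsilon$, every $\kappa\ge1$ meets the condition of Theorem 1.

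**Irrepresentability.** Since $\Xi(g,0)=0$, the oracle dynamics is the quadratic one considered above. On the oracle subspace, with $g=P_{S,S}(\beta_S-\beta_S^\star)$,

$$\nabla_{s+1}\ell=-\mu_0\Upsilon(g),\qquad\Upsilon(g):=\sum_{r\in\mathcal R}2^r\chi(2^{-r}g)\ge0 .$$

There, $\nabla^2_{S,S}\ell=P_{S,S}$ and $\nabla^2_{s+1,S}\ell=-\mu_0\nabla\Upsilon(g)^TP_{S,S}$, with $\|\nabla\Upsilon\|_1\le4$. Every average of these Hessians thus has irrepresentable constant at most $4\mu_0\le\mu_*$.

**Failure of GLBI.** Up to and including the first index $K$ with a false positive,

$$z_{k,s+1}=\mu_0\delta\sum_{k'<k}\Upsilon(g_{k'})\ge0 .$$

For $k\in\mathcal K$ we have $\Upsilon(g_k)\ge\|g_k\|_\infty/8$. Since $\mu_0V_0/8>1$, inequality (D.1) forces $K\delta\le2/\varepsilon_J$ and $z_{K,s+1}>1$. By Lemma 1(c), every iterate up to $K$ misses the set $B_0$ of the last group.

Finally, $\nabla_{s+1}\ell\le0$ when $\beta_{s+1}=0$, and $\nabla^2_{s+1,s+1}\ell\le3Q$ everywhere. So $\nabla_{s+1}\ell\le3Q\beta_{s+1}$ whenever $\beta_{s+1}>0$. As $\kappa\delta\le1/(4Q)$, the inequality $z_{k,s+1}>1$ implies

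$$z_{k+1,s+1}-1\ge\tfrac14(z_{k,s+1}-1)>0 .$$

The null variable therefore belongs to every iterate from $K$ onward, and no iterate has support $S$. ∎
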